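# The Sample Complexity of Hiding Nodes in a Bayesian Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how hard a Bayesian net can become to learn when some of its nodes are hidden, given only its sample complexity when all of them are visible. We treat arbitrary classes of positive distributions on finite spaces, learned properly and agnostically in expected Kullback-Leibler divergence. For small $\epsilon$, hiding $k$ Boolean nodes turns a sample complexity $m\ge C/\epsilon$ into $m^2\min\{k,m\epsilon\}$ in the worst case, up to logarithmic factors and a constant factor in the accuracy. A learning curve $A/\epsilon^2$ becomes $\Theta(A^2/\epsilon^3)$ in the worst case, and one hidden bit attains this.

**Keywords:** Bayesian networks, hidden variables, agnostic learning, sample complexity

## 1. Introduction

Dasgupta (1997) bounded the number of samples needed to learn a Bayesian net whose graph is known. His *hidden variable rule* shows that hiding a set of nodes with joint range $X_H$ multiplies this bound by about $\ln|X_H|$, which suggests that hidden nodes are cheap. The rule, however, compares two upper bounds. We determine how far it can be strengthened into a comparison of the sample complexities themselves.

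Let $H$ be any class of strictly positive distributions on a finite space $X_O\times X_H$, and let $\psi(H)$ be the class of their marginals on $X_O$. Let $m_H(\epsilon)$ be the number of samples needed to output a member of $H$ whose expected divergence from an arbitrary target is within $\epsilon$ of the best in $H$. There are two main results.

First, hiding can square the sample complexity, and it cannot do much worse. If $m_H(\epsilon)\le m$ and $m\ge1$, then

$$m_{\psi(H)}(5\epsilon)\le 2m+\tilde O\big(m^2\min\{m\epsilon,\ln|X_H|\}\big),$$

where $\tilde O$ suppresses powers of $\ln 2m$. For small $\epsilon$ and $m\ge C/\epsilon$, we construct nets that attain this up to the logarithms, with any number of hidden Boolean nodes.

Second, hiding can change the exponent of the learning curve. If $A\ge1\ge\epsilon$ and $m_H(u)\le A/u^2$ for all $u\ge\epsilon$, then $m_{\psi(H)}(5\epsilon)=O(A^2/\epsilon^3)$, however many nodes are hidden. For each small $\epsilon$ this is attained, up to a constant, by a net with one hidden Boolean node.

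The upper bounds assume nothing about pseudo dimension, covering numbers, or how small the probabilities can be. The learners behind them are not computationally efficient. The examples depend on $\epsilon$, and their observable node has a very large alphabet.

## 2. The need for a black-box rule

A covering number can greatly overstate the difficulty of learning. For fully observed conditional probability tables, the dependence on accuracy is now known to be about $1/\epsilon$ rather than $1/\epsilon^2$ (Bhattacharyya, Gayen, Price, & Vinodchandran, 2021). More generally, a class may be learnable without any uniform convergence (Shalev-Shwartz, Shamir, Srebro, & Sridharan, 2010). A rule about covers does not say whether such savings survive the hiding of a node.

The closest earlier work treats a learner as a black box, runs it on every completion of a sample, and chooses among the outputs using fresh data. Ashtiani, Ben-David, and Mehrabian (2018) learn mixtures in $L_1$ distance this way. Hopkins, Kane, Lovett, and Mahajan (2024) use the same scheme to reduce agnostic to realizable learning. In our setting it needs $O(m+M^2m\ln|X_H|/\epsilon^2)$ samples, provided that all log losses lie in $[0,M]$. This depends on the extra parameter $M$, and it turns $\epsilon^{-2}$ into $\epsilon^{-4}$. Our learner is a multiscale refinement of this scheme.

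As for lower bounds, latent structure is known to be capable of raising a $1/\epsilon$ requirement to $1/\epsilon^2$, as in vector quantization (Bartlett, Linder, & Lugosi, 1998). We know of no earlier tight black-box rule for the model studied here.

## 3. A learning model

### 3.1. The sample complexity of a class

Throughout, $X=X_O\times X_H$ is finite, $|X_H|\ge2$, and $H$ is a nonempty class of strictly positive distributions on $X$. We put $\psi(h)(x)=\sum_y h(x,y)$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

The *excess* of $h$ under a target $P$ is $d_{KL}(P,h)-\inf_{h'\in H}d_{KL}(P,h')$. As in Dasgupta's model, $P$ is arbitrary and the learner must output a member of $H$. The learner may be randomized. We define $m_H(\epsilon)$ as the least $t\ge0$ for which some learner, given $t$ independent samples, has expected excess at most $\epsilon$ under every $P$. The same definition on $X_O$ gives $m_{\psi(H)}$.

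Using expectations removes the confidence parameter. Expected excess $\epsilon$ gives excess at most $\epsilon/\delta$ with probability $1-\delta$. Conversely, if the log losses lie in $[0,M]$, a PAC learner with accuracy $\epsilon/2$ and failure probability $\epsilon/2M$ has expected excess at most $\epsilon$.

### 3.2. Averaging log loss functions

Let $F\subset\mathbf R^X$ be the convex hull of $\{-\ln h:h\in H\}$. Write $Pf$ for the expectation of $f$ under $P$, and set

$$\mathrm{opt}(P)=\inf_{f\in F}Pf,\qquad e_P(f)=Pf-\mathrm{opt}(P)\ge0 .$$

The function $\mathrm{opt}$ is concave, and $e_P(-\ln h)$ is the excess of $h$.

A learner with finite expected excess can be replaced by the mean of its log loss function over its internal randomness. This mean is finite, as one sees by taking $P$ with full support, and it lies in $F$. Conversely, any member of $F$ can be realized by randomizing. We may therefore treat learners as deterministic maps into $F$.

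For $f\in F$ define the marginal loss and the posterior

$$f^\psi(x)=-\ln\sum_y e^{-f(x,y)},\qquad q_f(y|x)=e^{f^\psi(x)-f(x,y)} .$$

The map $f\mapsto f^\psi$ does not increase distances in the maximum norm, and it is concave at each $x$. So if $f=\sum_i\mu_i(-\ln h_i)$, then outputting $\psi(h_i)$ with probability $\mu_i$ gives expected log loss at most $f^\psi(x)$ at every $x$. A learner for $\psi(H)$ may thus be allowed to output any $f^\psi$.

## 4. A net whose nodes are costly to hide

In the net below, the log loss is essentially strongly convex in the parameters when every node is visible, and learning is easy. Summing over the hidden nodes reverses the curvature. The learner must then choose among exponentially many corners, which differ only through rare, large losses.

### 4.1. The construction

Fix $k\ge1$, a multiple $N\ge100$ of $k$, a probability $p\in(0,\frac12]$, and an arbitrarily small $\epsilon_0>0$. Put $g=pk$ and $a=e^{-16}$. On $\mathbf R^N$ we use the inner product $\langle w,v\rangle=\frac1N\sum_iw_iv_i$ and its norm $|\cdot|$.

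Hoeffding's inequality and a greedy choice give at least $e^{N/8}$ vectors in $\{\pm1\}^N$ with pairwise inner products at most $\frac12$. Keep those having the most common number of $+1$ entries. This leaves a code $\mathcal C$ with $|\mathcal C|\ge e^{N/8}/(N+1)\ge e^{N/16}$. For a convex combination $w=\sum_{v\in\mathcal C}\mu_vv$,

$$\langle w,v\rangle\le(1+\mu_v)/2. \tag{1}$$

In particular, at most one codeword has $\langle w,v\rangle>\frac34$.

The parameters are $\theta=(w,s)\in\mathrm{conv}(\mathcal C)\times[0,1]$, with $|\theta|^2=|w|^2+s^2$. Split $\{1,\dots,N\}$ into $k$ equal blocks. Let $X'$ be the set of tuples $x=(i_1,\dots,i_k,U)$, where $i_j$ lies in block $j$ and $U\subseteq\mathcal C$. For $x\in X'$ and $y\in\{0,1\}^k$, define

$$\ell_\theta(x,y)=\sum_{j=1}^k y_j(w_{i_j}+4s-1)_+^2+N\sum_{v\in U}\big(\langle w,v\rangle-\tfrac34\big)_+^2+ag|w|^2+16g(2-s)^2 .$$

The second term is adapted from Feldman's (2016) lower bounds for empirical risk minimization.

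The net has $k$ Boolean roots $y_1,\dots,y_k$, each equal to 1 with the fixed probability $p$. These are the nodes to be hidden. Their common child takes values in $X_O=X'\cup\{*\}$. Its conditional probabilities are

$$h_\theta(x|y)=\frac{1-e^{-\epsilon_0/2}}{|X'|}\,e^{-\ell_\theta(x,y)}\qquad(x\in X'),$$

with the remaining mass on $*$. At $x=*$ the log losses of any two hypotheses differ by at most $\epsilon_0/2$. For the rest of this section, $H$ is the resulting class of joint distributions.

### 4.2. All nodes visible

The proof of the next lemma is a stability argument of the kind used for smooth nonnegative losses by Srebro, Sridharan, and Tewari (2010).

LEMMA 1 Learning the visible net. *For all $u\ge\epsilon_0$ we have $m_H(u)\le C_1N/u$, where $C_1$ is an absolute constant. If also $u\ge130g$, then $m_H(u)=0$.*

**Proof:** For each $z=(x,y)$ with $x\in X'$, the function $\theta\mapsto\ell_\theta(z)$ has three properties.

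(i) It is nonnegative and $\lambda$-strongly convex, with $\lambda=2ag$.

(ii) It is at most $65g$ at $\theta_0=(w_0,0)$, where $w_0$ is the midpoint of two codewords. The first sum vanishes there because $w_i\le1$, and the second vanishes by (1).

(iii) Its square root is $\Lambda$-Lipschitz, with $\Lambda^2=40N$.

To check (iii), note that by (1) the square root is the length of the vector with components

$$y_j(w_{i_j}+4s-1)_+,\qquad \sqrt N\max_{v\in U}\big(\langle w,v\rangle-\tfrac34\big)_+,\qquad \sqrt{ag}\,w,\qquad 4\sqrt g\,(2-s),$$

where an empty maximum is zero. The indices $i_j$ are distinct. So a change $(\Delta w,\Delta s)$ moves this vector by a squared distance of at most $(3N+ag)|\Delta w|^2+(32k+16g)\Delta s^2\le40N|\Delta\theta|^2$.

Suppose first that the target $P$ never produces $*$. Put $b=2\Lambda^2/((t+1)\lambda)$. We claim that $t$ samples suffice for expected excess $16b\cdot65g=CN/(t+1)$. If $b>\frac12$, outputting $\theta_0$ achieves this. Otherwise, minimize the empirical value of $\ell_\theta$.

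For the analysis, draw $z_1,\dots,z_{t+1}$. Let $\hat\theta$ minimize the total loss on these points, and let $\theta_i$ minimize it with $z_i$ left out. Put $\delta_i=\ell_{\theta_i}(z_i)-\ell_{\hat\theta}(z_i)$. The total loss of $\theta_i$ exceeds that of $\hat\theta$ by at most $\delta_i$, so (i) gives $\Lambda^2|\theta_i-\hat\theta|^2\le b\delta_i$. By (iii),

$$\delta_i\le2\sqrt{b\,\delta_i\,\ell_{\hat\theta}(z_i)}+b\delta_i ,$$

and hence $\delta_i\le16b\,\ell_{\hat\theta}(z_i)$. The learner's expected loss is the expected average of the $\ell_{\theta_i}(z_i)$. The average of the $\ell_{\hat\theta}(z_i)$ is at most $65g$ by (ii), and its expectation is at most $\min_\theta P\ell_\theta$. This proves the claim.

For a general target, let $\sigma=P(x\ne*)$ and use only the $\tau$ samples with $x\neq*$. Since $\tau$ is binomial, $\sigma\,\mathbf E\frac1{\tau+1}\le\frac1{t+1}$. The expected excess is therefore at most $CN/(t+1)+\epsilon_0/2$, and $t=\lfloor2CN/u\rfloor$ suffices. With no samples, $\theta_0$ has excess at most $65g+\epsilon_0/2$. ■

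### 4.3. The roots hidden

LEMMA 2 Learning the hidden net. *Let $\epsilon\le ag/64$. A learner for $\psi(H)$ that has excess at most $\epsilon$ with probability at least $\frac12$, under every target, needs at least $cN^2g/\epsilon^2$ samples. In particular, $m_{\psi(H)}(\epsilon/2)\ge cN^2g/\epsilon^2$.*

**Proof:** Put $\beta=ag/N$. Consider targets on $X'$ in which each $i_j$ is uniform in its block and each $v\in\mathcal C$ belongs to $U$ with probability $\beta_v\le\beta$, all independently. Let $\chi(\xi)=-\ln(1-p+pe^{-\xi_+^2})$. Up to an additive constant, the expected log loss of the marginal with parameters $(w,s)$ is

$$R(w,s)=\frac kN\sum_{i=1}^N\chi(w_i+4s-1)+N\sum_v\beta_v\big(\langle w,v\rangle-\tfrac34\big)_+^2+ag|w|^2+16g(2-s)^2 .$$

For $\xi>0$ let $r=pe^{-\xi^2}/(1-p+pe^{-\xi^2})$, so that $pe^{-\xi^2}\le r\le p$. Then

$$\chi'=2\xi r,\qquad\chi''=2r-4\xi^2r(1-r).$$

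The argument of $\chi$ never exceeds 4. The $s$-derivative of the first term of $R$ is thus at most $32g$, while that of the last term is at most $-32g$. Hence $R(w,s)\ge R(w,1)$.

At $s=1$ the argument of $\chi$ lies in $[2,4]$, where $\chi''\le-6r\le-6ap$. Along a unit direction in $w$, the first term of $R$ therefore has second derivative at most $-6ag$. The second term is continuously differentiable and has at most one active summand, so it contributes at most $2N\beta=2ag$. The third contributes $2ag$. It follows that $R(\cdot,1)$ is concave on $\mathrm{conv}(\mathcal C)$. All codewords have the same number of $+1$ entries, so $R(v,1)$ is a constant plus $N\beta_v/16$.

Put $\alpha=64\epsilon/(ag)\le1$. Let $P_0$ be the target whose inclusion probabilities all equal $\beta$, and obtain $P_v$ from it by lowering $\beta_v$ to $(1-\alpha)\beta$. For each hypothesis fix parameters $(w,s)$ and a representation $w=\sum\mu_{v'}v'$. Its excess under $P_v$ is at least

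$$\sum_{v'}\mu_{v'}R(v',1)-R(v,1)=(1-\mu_v)\frac{N\alpha\beta}{16}=4\epsilon(1-\mu_v).$$

A hypothesis with excess at most $\epsilon$ thus has $\mu_v\ge\frac34$, and so it identifies $v$.

Bounding the divergence by the chi-squared distance gives $d_{KL}(P_v,P_0)\le\alpha^2\beta/(1-\beta)\le2\alpha^2\beta$. By Fano's inequality, $t$ samples identify a uniformly random $v$ with probability at most $(2t\alpha^2\beta+\ln2)/(N/16)$. For this to reach $\frac12$ we need $2t\alpha^2\beta\ge N/64$, which gives $t\ge cN^2g/\epsilon^2$. The last assertion follows from Markov's inequality. ■

## 5. Sample complexity via a chain of learners

From now on $H$ is arbitrary. A covering argument relies on bounded losses and on approximations at every scale. We first show that the existence of a learner supplies substitutes for both.

### 5.1. Coarse learners from an accurate one

The next lemma says that no learning curve falls much faster than $1/t$. Its first step is a quantitative relative of the fact that learnability forces the empirical optimum to converge (Shalev-Shwartz et al., 2010). Its second step uses the urn of Blackwell and MacQueen (1973).

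LEMMA 3 Coarsening rule. *Let $T\ge1$ be an integer with $m_H(\epsilon)\le T$. Then $m_H(u)\le D/u$ for all $u\ge\epsilon$, where $D=CT\epsilon\ln^2(2T)$.*

**Proof:** Let $\mathcal A$ be a $T$-sample learner with expected excess at most $\epsilon$. Put $n=2T$ and $L=\log_2T+4$. We write $\delta_z$ for the point mass at $z$.

(a) Let $\hat Q$ be the empirical distribution of independent samples $z_1,\dots,z_n$ from a distribution $Q$. We show that

$$\mathbf E\,\mathrm{opt}(\hat Q)\ge\mathrm{opt}(Q)-L\epsilon. \tag{2}$$

For $I\subseteq\{1,\dots,n\}$, put $Q_I=\frac1n\big(\sum_{i\in I}\delta_{z_i}+(n-|I|)Q\big)$ and $\omega(|I|)=\mathbf E\,\mathrm{opt}(Q_I)$. Generate a sample $S$ of size $T$ from $Q_I$ by drawing $T$ uniform indices. An index $i\in I$ yields $z_i$, and any other index yields a fresh draw from $Q$. Let $I'$ be the set of indices in $I$ that were drawn. It is independent of the $z_i$, and $\mathbf E|I'|\le|I|/2$. Given the indices and $S$, the conditional mean of $Q_I$ is $Q_{I'}$. Therefore

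$$\omega(|I|)+\epsilon\ \ge\ \mathbf E\,Q_I\mathcal A(S)\ =\ \mathbf E\,Q_{I'}\mathcal A(S)\ \ge\ \mathbf E\,\omega(|I'|).$$

Iterate this from $|I|=n$ until the set is empty. The expected number of steps is at most $\sum_{i\ge0}\min\{1,n2^{-i}\}\le L$. So $\omega(n)\ge\omega(0)-L\epsilon$, which is (2).

(b) Fix a target $P$ and a number $\nu>0$, and generate $z_1,\dots,z_n$ as follows. With probability $\nu/(\nu+i)$, the point $z_{i+1}$ is a fresh draw from $P$. Otherwise it copies a uniformly chosen earlier point. Equivalently, draw $Q$ from the Dirichlet distribution with parameter $\nu P$, and then sample independently from $Q$. In this description, $\mathbf EQ=P$ and

$$\mathbf E(Q\mid z_1,\dots,z_n)=\frac{\nu P+n\hat Q}{\nu+n}.$$

Let $f=\mathcal A(z_1,\dots,z_T)$. Applying the guarantee of $\mathcal A$ and then (2), both conditionally on $Q$, gives

$$(\nu+n)(\mathbf E\,\mathrm{opt}(Q)+\epsilon)\ \ge\ (\nu+n)\mathbf E\,Qf\ =\ \nu\mathbf E\,Pf+n\mathbf E\,\hat Qf\ \ge\ \nu\mathbf E\,Pf+n(\mathbf E\,\mathrm{opt}(Q)-L\epsilon).$$

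By concavity $\mathbf E\,\mathrm{opt}(Q)\le\mathrm{opt}(P)$, so $\mathbf E\,e_P(f)\le\epsilon+n(L+1)\epsilon/\nu$.

Given an integer $1\le t\le T$, choose $\nu=t/(2+2\ln T)$. The expected number of fresh draws among $z_2,\dots,z_T$ is at most $t/2$. So with probability at least $\frac12$, the input to $\mathcal A$ uses at most $t$ fresh draws. This event depends only on the learner's own coins, and conditioning on it at most doubles the expected excess. We obtain a $t$-sample learner with expected excess at most $D'/t$, where $D'=CT\epsilon\ln^2(2T)$.

(c) It remains to treat $t=0$. Let $z\mapsto f_z$ be the one-sample learner. For any $z,z'$, put $P_1=\frac12\delta_z+\frac12\delta_{z'}$ and $P_2=\frac14\delta_z+\frac34\delta_{z'}$. Then $e_{P_1}(f_{z'})\le2D'$ and $e_{P_2}(f_z)\le4D'$. Since $\delta_{z'}=2P_2-P_1$,

$$f_z(z')-f_{z'}(z')=2P_2(f_z-f_{z'})+P_1(f_{z'}-f_z)\le10D'.$$

Also $f_{z'}(z')\le f(z')+D'$ for all $f\in F$. Thus any fixed $f_z$ has excess at most $11D'$ under every target.

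Put $D=11D'$. For each $0\le t\le T$ we now have a $t$-sample learner with expected excess at most $D/(t+1)$. Use $t=\lfloor D/u\rfloor$ if this is at most $T$, and use $\mathcal A$ otherwise. ■

### 5.2. Bounding the log loss

Fix $\epsilon$ with $m_H(\epsilon)<\infty$, and define

$$u_j=2^j\epsilon,\qquad m_j=m_H(u_j),\qquad D_j=\sum_{i\ge j}m_iu_i .$$

Let $J$ be the first index with $m_J=0$. It exists because any fixed $f\in F$ has excess at most $\max f$. Let $\mathcal A_j$ be a learner attaining $m_j$, and let $f^\circ$ be the constant output of $\mathcal A_J$.

Dasgupta assumes that the class has a bounded approximation, in the sense of Abe, Takeuchi, and Warmuth (1991). If losses are measured relative to $f^\circ$, such an approximation always exists in $F$.

LEMMA 4 Bounded approximation. *For each $j<J$ there is an $m_j$-sample learner $\mathcal B_j$ with expected excess at most $3u_j$, all of whose outputs $f$ satisfy $-2D_j\le f-f^\circ\le8D_j$.*

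**Proof:** Using point masses as targets shows that $f-f^\circ\ge-u_J$ for every $f\in F$. Since $u_J\le2m_{J-1}u_{J-1}\le2D_j$, the lower bound holds automatically.

Fix $P$, and let $\bar f_i\in F$ be the mean output of $\mathcal A_i$ under $P$. For $i<J$ and $z\in X$, put $\eta=1/(2m_i)$ and $P'=(1-\eta)P+\eta\delta_z$. Every sample of size $m_i$ is at least half as likely under $P'$ as under $P$. Excesses are nonnegative, so $e_{P'}(\bar f_i)\le2u_i$. Also $e_P(\bar f_{i+1})\le2u_i$. Hence

$$\eta\,(\bar f_i-\bar f_{i+1})(z)=P'(\bar f_i-\bar f_{i+1})+(1-\eta)P(\bar f_{i+1}-\bar f_i)\le4u_i .$$

Thus $\bar f_i-\bar f_{i+1}\le8m_iu_i$, and summing gives $\bar f_j\le f^\circ+8D_j$.

So for every $P$, the convex set $F_j=\{f\in F:f\le f^\circ+8D_j\}$ contains a function of excess at most $u_j$. By the minimax theorem, each $f\in F$ satisfies

$$\inf_{f'\in F_j}\max_z\,(f'-f)(z)=\max_P\inf_{f'\in F_j}P(f'-f)\le u_j .$$

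Let $\mathcal B_j$ run $\mathcal A_j$ and replace its output $f$ by some $f'\in F_j$ with $f'\le f+2u_j$. ■

### 5.3. Bounding the variance

If two good hypotheses had very different losses, an undetectable change in the target could strongly favor either one. This is Le Cam's two-point argument (see Tsybakov, 2009), used here to constrain the class.

LEMMA 5 Variance rule. *Let $j<J$, and let $f,f'\in F$ satisfy $|f-f'|\le10D_j$ everywhere. Then for every $P$,*

$$P(f-f')^2\le410\,D_j\big(u_j+e_P(f)+e_P(f')\big).$$

**Proof:** Write $\Delta=f-f'$ and $e=e_P(f)+e_P(f')$. Suppose first that $e\ge u_J$. The function $f-f^\circ+u_J$ is nonnegative with mean at most $e_P(f)+u_J$, and likewise for $f'$. So $P|\Delta|\le3e$ and $P\Delta^2\le30D_je$.

Otherwise let $i\ge j$ be the least index with $e<2u_i$. Then $i<J$ and $u_i\le u_j+e$. Let $V$ be the variance of $\Delta$ under $P$. Since $(P\Delta)^2\le10D_je$, it suffices to prove $V\le400D_ju_i$. Assume $V>0$, and put

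$$\alpha=\min\Big\{\frac1{20D_j},\frac1{2\sqrt{m_iV}}\Big\},\qquad\phi=\alpha(\Delta-P\Delta),\qquad P_\pm=(1\pm\phi)P .$$

As $|\phi|\le1$ and $P\phi=0$, these are distributions. Their Hellinger affinity is $P\sqrt{1-\phi^2}\ge1-1/(4m_i)$, so the affinity of their $m_i$-fold products is at least $\frac34$.

By Le Cam's inequality, the pointwise minimum of two distributions has mass at least half their squared affinity. For the two products this mass exceeds $\frac14$. Averaging $\mathcal A_i$ over the normalized minimum therefore gives $\tilde f\in F$ with $e_{P_\pm}(\tilde f)\le4u_i$. It follows that

$$2\,\mathrm{opt}(P)\le P_+\tilde f+P_-\tilde f\le P_+f'+P_-f+8u_i=Pf+Pf'-\alpha V+8u_i .$$

Thus $\alpha V\le e+8u_i\le10u_i$, and $V\le\max\{200D_ju_i,\ 400m_iu_i^2\}\le400D_ju_i$. ■

### 5.4. Guessing the hidden values

A hypothesis that is good for suitably completed data also predicts the hidden values well. Each learner can therefore be used to guess the values needed by the next, more accurate one.

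The proof combines this observation with three known tools. These are the free energy identity behind the EM algorithm (Neal & Hinton, 1998), the link between cumulative prediction risk and code length (Yang & Barron, 1999), and chained PAC-Bayesian bounds (Audibert & Bousquet, 2007).

LEMMA 6 Hidden variable rule for learning curves. *Let $\kappa_j=\min\{u_j,\ln|X_H|\}$ and $W=\sum_{j<J}D_j\sqrt{\kappa_j}$. Then*

$$m_{\psi(H)}(5\epsilon)\le m_H(\epsilon)+\big\lceil CW^2/\epsilon^2\big\rceil .$$

**Proof:** (a) *Completing the target.* Let $P_O$ be the target on $X_O$, and let $\mathrm{opt}^\psi=\inf_hP_O(-\ln\psi(h))$. Choose $f_*=-\ln h_*$ with $P_Of_*^\psi\le\mathrm{opt}^\psi+\epsilon$. Put $q=q_{f_*}$ and $P(x,y)=P_O(x)q(y|x)$. These objects are used only in the analysis.

For $f\in F$ let $K_f(x)=d_{KL}(q(\cdot|x),q_f(\cdot|x))$. The definition of $q_f$ gives

$$\sum_yq(y|x)f(x,y)=f^\psi(x)+K_f(x)-\sum_yq(y|x)\ln q(y|x). \tag{3}$$

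Subtract the same identity for $f_*$ and average over $x$. Since $Pf-Pf_*\le e_P(f)$, we obtain

$$\big(P_Of^\psi-\mathrm{opt}^\psi\big)+P_OK_f\le e_P(f)+\epsilon. \tag{4}$$

Both terms on the left are nonnegative, the first by Section 3.2. If $J=0$, applying (4) to $f^\circ$ proves the lemma. Assume now that $J\ge1$.

(b) *The learner.* Draw training points $x_1,\dots,x_{m_0}$ and $n$ further validation points. Let $\hat P$ be the empirical distribution of the validation points.

For a labeling $\mathbf y\in X_H^{m_0}$ and $j<J$, let $f_j$ be the output of $\mathcal B_j$ on the first $m_j$ labeled points. Put $f_J=f^\circ$ and $G_j=f_j^\psi-f_{j+1}^\psi$. The function $G_j$ depends only on the first $m_j$ labels. By Lemma 4, both $|f_j-f_{j+1}|$ and $|G_j|$ are at most $10D_j$.

Define a distribution $\pi$ on labelings in stages $i=J-1,\dots,0$. At stage $i$, draw the labels $y_l$ with $m_{i+1}<l\le m_i$ independently. Use the distribution $q_{f_{i+1}}(\cdot|x_l)$ if $u_i\le\ln|X_H|$, and the uniform distribution otherwise. For a distribution $\rho$ on labelings, let $I_j(\rho)$ be $d_{KL}(\rho,\pi)$ computed on the first $m_j$ labels alone.

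Put $\lambda_j=c_0\epsilon\sqrt{\kappa_j}/(u_jW)$, where the constant $c_0\le\frac1{20}$ is fixed below. The learner finds a distribution $\hat\rho$ minimizing

$$\mathrm{score}(\rho)=\sum_{j<J}\Big(\mathbf E_{\mathbf y\sim\rho}\,\hat P(G_j+\lambda_jG_j^2)+\frac{I_j(\rho)}{\lambda_jn}\Big).$$

It then draws $\mathbf y$ from $\hat\rho$ and outputs $f_0^\psi$.

(c) *The score bounds the loss.* We have $|\lambda_jG_j|\le10c_0\le\frac12$, and $e^{-\xi-\xi^2}\le1-\xi$ for $|\xi|\le\frac12$. So for fixed training points and a fixed labeling, the variable

$$Z_j=\lambda_jn\big(P_OG_j-\hat P(G_j+\lambda_jG_j^2)\big)$$

satisfies $\mathbf Ee^{Z_j}\le1$, the expectation being over the validation points. The variational formula for relative entropy gives $\mathbf E_\rho Z_j-I_j(\rho)\le\ln\mathbf E_\pi e^{Z_j}$ for all $\rho$. As $\pi$ does not depend on the validation points, Jensen's inequality shows that the right side has expectation at most zero. Divide by $\lambda_jn$ and sum over $j$. The $G_j$ telescope, and

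$$\mathbf E\,\mathbf E_{\hat\rho}\,P_O(f_0^\psi-f_J^\psi)\le\mathbf E\,\mathrm{score}(\hat\rho). \tag{5}$$

(d) *A distribution with a small score.* Let $\rho_*$ draw each $y_l$ independently from $q(\cdot|x_l)$. Expectations in this step are over the data and $\mathbf y\sim\rho_*$. The labeled points are then independent samples from $P$, so $\mathbf E\,e_P(f_j)\le3u_j$ for all $j\le J$.

We bound $I_j(\rho_*)$ by the chain rule. A label guessed uniformly contributes at most $\ln|X_H|$. A label guessed at stage $i$ from $f_{i+1}$ has $x_l$ independent of $f_{i+1}$. By (4), it contributes $\mathbf E\,P_OK_{f_{i+1}}\le3u_{i+1}+\epsilon\le7u_i$. Since $\kappa_i/u_i$ is nonincreasing,

$$\mathbf E\,I_j(\rho_*)\le7\sum_{i\ge j}m_i\kappa_i\le7D_j\kappa_j/u_j. \tag{6}$$

Next let $\Delta_j(x)=\sum_yq(y|x)(f_j-f_{j+1})(x,y)$. By (3), $G_j=\Delta_j-K_{f_j}+K_{f_{j+1}}$. Multiply this by $G_j$, and use $G_j\Delta_j\le\frac12G_j^2+\frac12\Delta_j^2$ and $|G_j|\le10D_j$. The result is

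$$G_j^2\le\Delta_j^2+20D_j(K_{f_j}+K_{f_{j+1}}).$$

Jensen's inequality gives $P_O\Delta_j^2\le P(f_j-f_{j+1})^2$. Lemma 5 and (4) now yield

$$\mathbf E\,P_OG_j^2\le410D_j\cdot10u_j+20D_j\cdot11u_j=4320\,D_ju_j. \tag{7}$$

Combining (6) and (7) with the definitions of $\lambda_j$ and $W$,

$$\mathbf E\,\mathrm{score}(\rho_*)\le\mathbf E\,P_O(f_0^\psi-f_J^\psi)+4320\,c_0\epsilon+\frac{7W^2}{c_0\epsilon n}.$$

Take $c_0=1/8640$ and $n=\lceil14W^2/(c_0\epsilon^2)\rceil$, so that the last two terms sum to at most $\epsilon$. By (4), $\mathbf E\,P_Of_0^\psi\le\mathrm{opt}^\psi+4\epsilon$. Finally, $\mathrm{score}(\hat\rho)\le\mathrm{score}(\rho_*)$ and $f_J$ is a fixed function. So (5) shows that the learner's expected loss is at most $\mathrm{opt}^\psi+5\epsilon$. ■

### 5.5. The price of hiding

In the upper bounds below, $H$ is any class of strictly positive distributions on a finite space $X_O\times X_H$.

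THEOREM 1 Squaring rule.

*(a) For every $\epsilon>0$ and every integer $m\ge\max\{1,m_H(\epsilon)\}$,*

$$m_{\psi(H)}(5\epsilon)\le2m+C\,m^2\min\{m\epsilon,\ln|X_H|\}\,\ln^{10}(2m).$$

*(b) For every $k\ge1$, $\epsilon\le c$ and $m\ge C/\epsilon$, there is a net with $k$ hidden Boolean nodes and one observable node for which*

$$m_H(\epsilon)\le m\qquad\text{and}\qquad m_{\psi(H)}(5\epsilon)\ge c\,m^2\min\{m\epsilon,k\}.$$

**Proof:** (a) Lemma 3 gives $m_ju_j\le D=Cm\epsilon\ln^2(2m)$. For $j<J$ this implies $u_j\le D$. Hence $J\le C\ln(2m)$ and $\kappa_j\le\min\{D,\ln|X_H|\}$. Also $D_j\le JD$. Thus $W^2\le J^4D^2\min\{D,\ln|X_H|\}$, and Lemma 6 applies.

(b) Let $N_0=\lfloor m\epsilon/C_1\rfloor$, which is at least 200 when $C$ is large enough. Put $k'=\min\{k,N_0\}$, and let $N\ge N_0/2$ be the largest multiple of $k'$ not exceeding $N_0$. Use the net of Section 4 with $k'$ roots, $p=\frac12$ and $\epsilon_0=\epsilon$, and add $k-k'$ isolated hidden fair coins. Lemma 1 gives $m_H(\epsilon)\le m$. Since $g=k'/2\ge\frac12$, Lemma 2 applies at accuracy $10\epsilon$ and gives the lower bound. ■

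THEOREM 2 Change of exponent. *Let $A\ge1$.*

*(a) If $\epsilon\le1$ and $m_H(u)\le A/u^2$ for all $u\ge\epsilon$, then $m_{\psi(H)}(5\epsilon)\le CA^2/\epsilon^3$, whatever the size of $X_H$.*

*(b) For all $0<\epsilon_0\le\epsilon\le c$, there is a two-node net with one hidden Boolean node for which $m_H(u)\le A/u^2$ for all $u\ge\epsilon_0$, and $m_{\psi(H)}(5\epsilon)\ge cA^2/\epsilon^3$.*

**Proof:** (a) Here $D_j\le2A/u_j$ and $\kappa_j\le u_j$. So $W\le\sum_j2A/\sqrt{u_j}\le7A/\sqrt\epsilon$, and Lemma 6 applies.

(b) Use the net of Section 4 with $k=1$, $p=g=640\epsilon/a$ and $N=\lfloor A/(130C_1g)\rfloor$. When $c$ is small enough, $p\le\frac12$ and $N\ge100$. By Lemma 1, $m_H(u)=0$ for $u\ge130g$, and $m_H(u)\le C_1N/u\le A/u^2$ for $\epsilon_0\le u<130g$. Lemma 2 at accuracy $10\epsilon$ gives $m_{\psi(H)}(5\epsilon)\ge cN^2g/\epsilon^2\ge cA^2/\epsilon^3$. ■

The hypothesis of Theorem 2(a) includes large $u$, so it asks that accuracy $u>\sqrt A$ be attainable without samples. This holds whenever the log losses lie in $[0,M]$ and $A\ge M^2$, as is the case for bounds derived from covers.

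EXAMPLE 1 Take $A=1$ in Theorem 2(b). With both nodes visible, $1/u^2$ samples suffice at every accuracy $u\ge\epsilon_0$, about as many as are needed to estimate the bias of a coin. With one bit hidden, $\Omega(1/\epsilon^3)$ samples are necessary. So the factor $\ln|X_H|$, while valid for Dasgupta's upper bounds, does not carry over to the true sample complexities.

EXAMPLE 2 Consider an $n$-node Boolean net with positive conditional probability tables having $d$ rows in all. Adding one to every count gives expected divergence at most $1/(\tau+1)$ in a row observed $\tau$ times. The expected excess after $t$ samples is therefore at most $d/(t+1)$. For $\epsilon\le1$, Theorem 1(a) then gives $\tilde O(d^2k/\epsilon^2)$ samples with $k$ hidden nodes, compared with Dasgupta's $\tilde O(n^2dk/\epsilon^2)$. At bounded in-degree, the black-box rule saves a factor of $n$.

## 6. Directions for further study

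The worst-case cost of hiding is now determined up to logarithms when the sample complexity is known at one accuracy, and up to constants for learning curves of the form $A/\epsilon^2$. We have not tried to minimize the power of the logarithm in Theorem 1. A first question is whether Lemma 3 holds with no logarithms at all.

None of the upper bounds involves $|X_O|$, and both theorems give bounds that are uniform in $|X_H|$. This suggests that they extend to continuous variables, although our use of the minimax theorem would have to be revisited. It would also be useful to have a version with logarithmic dependence on the confidence parameter. Finally, our examples use conditional probability functions designed for the purpose, and we do not know whether any class in common use shows the change of exponent in Theorem 2.
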